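# Dominating Every Multiple of S under Stein's Loss and Quadratic Loss at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be the $p\times p$ residual matrix, on $n\ge p$ degrees of freedom, of a linear model with elliptically contoured errors. The best multiples of $S$ under Stein's loss and under quadratic loss are different, and the known improvements on them are built for one loss at a time. We ask whether a single estimator can dominate every multiple of $S$ under both losses. For normal errors we prove that this is possible if and only if $p\ge7$, or $p=6$ and $n\le46$, or $p=5$ and $n\le15$, or $p=4$ and $n\le6$. For $p\ge7$ we give an estimator in closed form. For a known elliptical density with finite risks, existence depends on the density only through a kurtosis ratio $\kappa$, and it fails whenever $\kappa\ge1+3p/(2n)$. Simultaneous dominance is therefore not robust.

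**AMS Subject Classification:** 62C20, 62C12, 62H12.

**Keywords and Phrases:** Covariance matrix, simultaneous dominance, elliptically contoured, empirical Bayes estimators.

## 1. Introduction

Haff [4] showed that empirical Bayes (EB) estimators beat every scalar multiple of a Wishart matrix under Stein's loss, and that others do so under quadratic loss. Khodadadi and Tarami [7] took up this programme for elliptically contoured distributions (ECD). In both papers the estimator changes with the loss. We determine when it has to.

The closest earlier results are the triangular minimax estimators of James and Stein [6] and of Olkin and Selliah [11], one for each loss. Their orthogonal averages [9], [12], the robustness theorems of [10], and later work such as [3] and [13] also treat one loss at a time. Brown [2] and Hwang [5] studied dominance under many losses for location parameters, where the losses share one benchmark. Here the two benchmarks differ, and we know of no earlier treatment of the question.

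Consider the model $Y=A\beta+e$, where $Y$ is $N\times p$ and $A$ is a known $N\times m$ matrix of rank $m$. The error has density $|\Sigma|^{-N/2}f(\operatorname{tr}\Sigma^{-1}e^te)$ with $f$ known. Put
$$S=Y^t\{I-A(A^tA)^{-1}A^t\}Y,\qquad n=N-m\ge p,\qquad q=p+1 .$$
The losses are
$$L_1=\operatorname{tr}(\hat\Sigma\Sigma^{-1})-\log|\hat\Sigma\Sigma^{-1}|-p,\qquad L_2=\operatorname{tr}(\hat\Sigma\Sigma^{-1}-I)^2,$$
with risks $R_1,R_2$. In terms of $\varrho^2=\operatorname{tr}\Sigma^{-1}e^te$, the constants used in [7] are
$$\gamma(1)=\frac{E\varrho^2}{Np},\qquad \gamma(2)=\frac{E\varrho^4}{Np(Np+2)} .$$
We assume that positive multiples of $S$ have finite risks, and define
$$\kappa=\gamma(2)/\gamma(1)^2 .$$
For normal errors, $\gamma(1)=\gamma(2)=\kappa=1$. The EB estimators of [7] are
$$a[S+ut(u)C],\qquad u=(\operatorname{tr}S^{-1})^{-1},\tag{1}$$
with $a>0$, $C$ positive definite, and $t(\cdot)$ nonnegative and nonincreasing.

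### 1.1 Synopsis

By Theorems 2.1 and 2.2 of [7], the best multiples of $S$ under $L_1$ and $L_2$ are
$$\hat\Sigma_1=\frac{S}{n\gamma(1)},\qquad \hat\Sigma_2=\frac{\gamma(1)S}{(n+q)\gamma(2)} .$$
Call a positive definite estimator $\hat\Sigma(Y)$ a *simultaneous improvement* if
$$R_1(\hat\Sigma)\le R_1(\hat\Sigma_1)\quad\text{and}\quad R_2(\hat\Sigma)\le R_2(\hat\Sigma_2)\qquad\text{for all }(\beta,\Sigma).\tag{2}$$
Equivalently, it is at least as good as every multiple of $S$ under both losses. It may use all of $Y$, and no equivariance is required.

We show that (2) can be met exactly when two convex bodies in $\mathbb R^p$ intersect. For normal errors and large $n$, the rescaled bodies are nearly balls of radius $\sqrt{(p^2-1)/3}$ with centres $p+1$ apart. Such balls touch when $p=7$. The proofs replace this picture by inequalities valid for finite $n$. Finitely many pairs $(n,p)$ are settled by evaluating elementary expressions, which are listed in the Appendix.

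### 1.2 The Hunt–Stein Theorem and Its Application

We use the following form of the Hunt–Stein theorem (Kiefer [8]; see also [1]).

*Suppose a connected solvable Lie group leaves an estimation problem invariant and acts simply transitively on the sample space and on the parameter space. Suppose the loss is nonnegative and continuous, with compact sublevel sets in the action. Then the supremum risk of any estimator is at least the infimum of the constant risks of the equivariant estimators.*

Apply this to the convex loss $\lambda L_1+(1-\lambda)L_2$, $0<\lambda<1$. By the Rao–Blackwell theorem we may restrict attention to functions of the sufficient statistic $(\hat\beta,S)$. The maps $Y\mapsto Y\Gamma^t+AB$, with $B$ arbitrary and $\Gamma$ lower triangular with positive diagonal, form a group of the required kind.

Let $S=TT^t$ be the Cholesky factorization. The equivariant estimators are $TDT^t$ with $D$ constant. At $\Sigma=I$, the matrices $T$ and $JTJ$ have the same law for every diagonal sign matrix $J$. By convexity, replacing $D$ by its diagonal does not increase the risk. Hence every estimator satisfies
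$$\sup_{\beta,\Sigma}\{\lambda R_1+(1-\lambda)R_2\}(\hat\Sigma)\ \ge\inf_{D\text{ diagonal}}\{\lambda R_1+(1-\lambda)R_2\}(TDT^t).\tag{3}$$

## 2. Main Results

We state four theorems, then establish four lemmas from which they follow.

**Theorem 2.1.** *For normal errors and $n\ge p$, a simultaneous improvement exists if and only if one of the following holds:*

i) $p\ge7$;

ii) $p=6$ *and* $n\le46$;

iii) $p=5$ *and* $n\le15$;

iv) $p=4$ *and* $n\le6$.

*In these cases both inequalities in (2) can be made strict for all $(\beta,\Sigma)$.*

**Theorem 2.2.** *For normal errors and $n\ge p\ge7$, both inequalities in (2) hold strictly for*
$$\hat\Sigma_*(S)=T\operatorname{diag}\Big(\frac1{n+\frac32(p+1)-2i}\Big)_{i=1}^p\,T^t .$$
*They also hold strictly for the orthogonally equivariant estimator $\int O^t\hat\Sigma_*(OSO^t)O\,dO$, where $dO$ is Haar probability measure on the orthogonal group.*

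**Theorem 2.3.** *For $n\ge p$ there is a number $\kappa^*(n,p)$, independent of $f$ and $A$, such that a simultaneous improvement exists under the ECD if and only if $\kappa\le\kappa^*(n,p)$. Moreover:*

i) $\kappa^*(n,p)<1+3p/(2n)$.

ii) *If $p\ge7$ and $\theta_p=2\sqrt{(p^2-1)/3}-(p+1)$, then*
$$\kappa^*(n,p)\ge1+\frac{\theta_p}{n+2p},\qquad \kappa^*(n,p)=1+\frac{\theta_p}{n}+O\Big(\frac{p^2}{n^2}\Big),$$
*with an absolute implied constant.*

For example, the Student ECD with $\nu>4$ degrees of freedom has $\kappa=(\nu-2)/(\nu-4)$. It admits no simultaneous improvement when $4n\ge3(\nu-4)p$. For $\nu=5$ this covers every $n\ge p$.

**Theorem 2.4.** *For normal errors and $n\ge4p$, no EB estimator (1) is a simultaneous improvement, whatever the choice of $a$, $t(\cdot)$ and $C$.*

Write $\langle\cdot\rangle$ and $\operatorname{Var}$ for the mean and variance over $i=1,\dots,p$ with equal weights. Set
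$$s_i=q-2i,\qquad n_i=n+s_i,\qquad \mu_j=\langle s^j\rangle .$$
The $s_i$ are symmetric about zero, with
$$v:=\mu_2=\frac{p^2-1}3,\qquad \mu_4=\frac{v(3p^2-7)}5 .$$
Let $\phi(y)=y-1-\log y$ and $g_n=-\langle\log(n_i/n)\rangle$.

Define the matrix $K$ by $K_{ii}=2/n_i$ and $K_{ij}=\min(1/n_i,1/n_j)$ for $i\ne j$. A matrix $(\min(a_i,a_j))$ with all $a_i\ge0$ is positive semidefinite, so
$$K\succeq(I+\mathbf 1\mathbf 1^t)/(n+q).\tag{4}$$
Put
$$Q(y)=\langle y^2\rangle+\frac1p\,y^tKy=\langle y^2\rangle+\frac2p\sum_{i\le j}\frac{y_iy_j}{n_i}.$$
The normal case of the first lemma is the classical calculation of [6] and [11].

**Lemma 2.5.** *For $y\in(0,\infty)^p$, let $\hat\Sigma_y=T\operatorname{diag}(y_i/n_i)T^t/\gamma(1)$ and $\alpha_i(y)=\{R_i(\hat\Sigma_y)-R_i(\hat\Sigma_i)\}/p$. Then*
$$\alpha_1(y)=\langle\phi(y)\rangle-g_n,\qquad \alpha_2(y)=\kappa Q(y)-2\langle y\rangle+\frac{n}{\kappa(n+q)} .\tag{5}$$

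**Proof.** Take $\Sigma=I$, and let $T_i$ be the columns of $T$. For normal errors, Bartlett's decomposition gives $|T_i|^2\sim\chi^2_{n_i}$ and $E(T_i^tT_j)^2=n_j$ for $i<j$. Thus $E\operatorname{tr}\hat\Sigma_y=p\langle y\rangle$ and $E\operatorname{tr}\hat\Sigma_y^2=pQ(y)$.

Under the ECD, $e/\varrho$ is uniform on the sphere and independent of $\varrho$. Expectations of functions homogeneous of degree $1$ or $2$ in $S$ are therefore their normal values times $\gamma(1)$ or $\gamma(2)$. Finally, $|\hat\Sigma_y|/|\hat\Sigma_1|=\prod(ny_i/n_i)$ and $R_2(\hat\Sigma_2)=p-np/\{\kappa(n+q)\}$. □

**Lemma 2.6.** *A simultaneous improvement exists if and only if some $y\in(0,\infty)^p$ has $\alpha_1(y)\le0$ and $\alpha_2(y)\le0$.*

**Proof.** Sufficiency is immediate. Suppose no such $y$ exists, and consider
$$\{(a_1,a_2):a_1\ge\alpha_1(y),\ a_2\ge\alpha_2(y)\text{ for some }y\}.$$
This set is convex, is bounded below, and misses the origin. It is closed because $\alpha_1$ has compact sublevel sets. Strict separation gives $\lambda\in[0,1]$ with
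$$\inf_y\{\lambda\alpha_1(y)+(1-\lambda)\alpha_2(y)\}>0 .$$
Since both $\alpha_i$ are bounded below, we may take $0<\lambda<1$. Now (3) rules out (2). □

**Lemma 2.7.** *For $\tau>0$ let $y^\tau_i=n_i/(n_i+\tau)$ and $M=n+\tau$.*

i) *If $\tau^4\le\mu_4$, then $M^2\alpha_1(y^\tau)$ increases with $n$ and is less than $(\tau^2-v)/2$.*

ii) *If $\kappa=1$, $p\ge5$ and $q-\sqrt v\le\tau\le(2p+3)/4$, then $\alpha_2(y^\tau)<0$. This interval of $\tau$ is nonempty.*

**Proof.** (i) We have
$$\alpha_1(y^\tau)=\Big\langle\log\Big(1+\frac sM\Big)-\frac\tau{M+s}\Big\rangle-\log\Big(1-\frac\tau M\Big)=\sum_{j\ge2}c_jM^{-j},$$
where $c_j=(\tau^j-\mu_j)/j$ for even $j$ and $c_j=\tau^j/j-\tau\mu_{j-1}$ for odd $j$. Since $\tau^4\le\mu_4<9v^2$, we have $c_3<0$. Also $\mu_j\ge\mu_4^{j/4}\ge\tau^j$ for even $j\ge4$, so $c_j\le0$ for all $j\ge4$. Both claims follow.

(ii) The interval is nonempty because $4p^2-12p-19\ge0$, and it lies in $(1,q)$. Put $\omega=q-\tau$, $d_i=1/(M+s_i)$ and $h=\langle d\rangle$. Substituting $y_j^\tau=1-\tau d_j$ and $2(p-i+1)=s_i+q$ into (5) gives
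$$\alpha_2=\tau(\tau-1)\operatorname{Var}(d)-\tau\omega h^2-(M-q)h+\frac n{M+\omega}.$$

Let $U_i=1/(M^2-s_i^2)$ and $\bar U=\langle U\rangle$. By symmetry, $h=M\bar U$ and $\langle d^2\rangle=2M^2\langle U^2\rangle-\bar U$. Since $\tau\omega+M(M-q)=n(M-\omega)$,
$$\begin{aligned}\alpha_2={}&2\tau(\tau-1)M^2\operatorname{Var}(U)-\tau(p+2-2\tau)\bar U(M^2\bar U-1)\\&-n(M-\omega)\Big(\bar U-\frac1{M^2-\omega^2}\Big).\end{aligned}$$
The middle term is strictly negative.

Let $U_*=1/(M^2-v)$. As $\omega^2\le v$ and $\langle1/U\rangle=1/U_*$,
$$\bar U-\frac1{M^2-\omega^2}\ge\bar U-U_*=\Big\langle\frac{(U-U_*)^2}U\Big\rangle\ge\{M^2-(p-1)^2\}\operatorname{Var}(U).$$
It therefore suffices to prove
$$2\tau(\tau-1)\le n(n+2\tau-q)\{1-(p-1)^2/M^2\}.$$
The right side increases with $n$. At $n=p$ it equals
$$\frac{(2\tau-1)(\tau+1)\,p(2p+\tau-1)}{(p+\tau)^2}\ \ge\ 2\tau^2\,\frac{p+\tau-1}{p+\tau}\ \ge\ 2\tau(\tau-1).$$
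The first inequality uses $(2\tau-1)(\tau+1)\ge2\tau^2$ and
$$p(2p+\tau-1)-(p+\tau)(p+\tau-1)=p^2-\tau(p+\tau-1)\ge\frac{4p^2-16p+3}{16}>0.\qquad\square$$

For the converse direction, define $w_n\ge0$ by $\phi(n/(n+w_n))=g_n$. The quantity
$$n^2g_n=\sum_{j\ge1}\frac{\mu_{2j}}{2j\,n^{2j-2}}$$
is nonincreasing in $n$, whereas
$$n^2\phi\Big(\frac n{n+w}\Big)=\int_0^w\frac{n^2z}{(n+z)^2}\,dz$$
is nondecreasing in $n$. Hence $w_n$ is nonincreasing in $n$.

Let $k=K\mathbf 1$, so that $k_i=(p-i+2)/n_i+\sum_{j<i}1/n_j$. Put
$$\bar k=\langle k\rangle,\qquad F_n=(n^2-q^2)\Big\langle\frac{s^2}{n^2-s^2}\Big\rangle,\qquad H_n=\frac{(n+q)\operatorname{Var}(k)}{\bar k}.$$
Direct calculation gives
$$\bar k=1-(n-q)\Big\langle\frac1{n_i}\Big\rangle=\frac qn-\frac{F_n}{n(n+q)},\qquad k_{i+1}-k_i=\frac{2(p-i+1)}{n_in_{i+1}},\tag{6}$$
and
$$v-F_n=\Big\langle\frac{s^2(q^2-s^2)}{n^2-s^2}\Big\rangle\ge\frac{q^2v-\mu_4}{n^2}\ge0.\tag{7}$$

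**Lemma 2.8.** *Let $\kappa\ge1$. If $\alpha_1(y)\le0$ and $\alpha_2(y)\le0$ for some $y$, then for some $w\in[0,w_n]$,*
$$\Big(n+q-\frac{n+w}\kappa\Big)^2\le F_n+wH_n.\tag{8}$$

**Proof.** Replacing each $y_i$ by $\min(y_i,1)$ increases neither $\alpha_1$ nor $\alpha_2$. So assume $x_i=1-y_i\in[0,1)$. Put $r=\langle x^2\rangle^{1/2}$, and write $b=1-r=n/(n+w)$.

Since $\phi(1-x)=\sum_{j\ge2}x^j/j$ and $\langle x^j\rangle\ge r^j$, we get $\phi(b)\le\langle\phi(y)\rangle\le g_n$. Thus $w\le w_n$.

Next, $\langle x\rangle\le r$ and $\kappa\ge1$ give
$$\kappa\langle y^2\rangle-2\langle y\rangle=\kappa(1+r^2)-2-2(\kappa-1)\langle x\rangle\ge\kappa b^2-2b .$$
The Cauchy–Schwarz inequality gives
$$\langle ky\rangle\ge\bar k-r\langle k^2\rangle^{1/2}\ge b\bar k-\frac{r\operatorname{Var}(k)}{2\bar k}.$$
Using $(y-b\mathbf 1)^tK(y-b\mathbf 1)\ge0$, $r=bw/n$ and (6), we obtain
$$\frac1p\,y^tKy\ge2b\langle ky\rangle-b^2\bar k\ge b^2\Big\{\frac qn-\frac{F_n+wH_n}{n(n+q)}\Big\}.$$
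Therefore
$$0\ge\alpha_2(y)\ge\kappa b^2\Big\{\frac{n+q}n-\frac{F_n+wH_n}{n(n+q)}\Big\}-2b+\frac n{\kappa(n+q)} .$$
Multiplying by $n(n+q)/(\kappa b^2)$ yields (8). □

**Proof of Theorem 2.1.** *Existence.* The inequality $q/2\le\sqrt v$ is equivalent to $p\ge7$. In that case Lemma 2.7 with $\tau=q/2$ gives $\alpha_1(y^\tau)<0$ and $\alpha_2(y^\tau)<0$.

For $p=5,6$ take $\tau=q-\sqrt v$. Lemma 2.7(ii) gives $\alpha_2<0$ for all $n$. Part (i) also applies, since $\tau^4<102<\mu_4$ for $p=5$ and $\tau^4<166<\mu_4$ for $p=6$. Evaluating (5) gives
$$p\alpha_1<-8\times10^{-4}\ \text{ at }(n,p)=(12,5),\qquad p\alpha_1<-10^{-5}\ \text{ at }(n,p)=(42,6).$$
By monotonicity, $\alpha_1<0$ for all smaller $n$ as well. Table 1 supplies a vector $y$ for each of the ten remaining pairs.

*Nonexistence.* By Lemmas 2.6 and 2.8, it is enough to prove
$$(q-w)^2>F_n+wH_n\qquad\text{for }0\le w\le w_n.\tag{9}$$
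For $p=1$ this holds because $w_n=F_n=H_n=0$. For $p\ge2$, put $w^*=q-\sqrt v$. Then (9) follows from
$$w_n<w^*\qquad\text{and}\qquad F_n+w^*H_n\le v.\tag{10}$$

If $p=2$, then $v=1$ and $w^*=2$. We have $w_n\le w_2<2$, because $\phi(1/2)>\frac12\log\frac43=g_2$. Also
$$F_n+2H_n=1-\frac8{n^2-1}\Big(1-\frac{n+3}{3n-1}\Big)\le1 .$$
So (10) holds for every $n\ge2$.

For $p=3,4,5,6$, let $n_0=6,9,19,51$ respectively, and suppose $n\ge n_0$. Table 2 shows that $w_{n_0}<w^*$, so $w_n<w^*$. We also have
$$p\,n_in_{i+1}\ge(p-i+1)n^2\qquad(1\le i<p).$$
This is trivial when $s_{i+1}\ge0$. Otherwise $n_in_{i+1}/n^2$ increases with $n$, and the inequality holds at $n_0$.

By (6), $|k_i-k_j|\le2p|i-j|/n^2$, whence $\operatorname{Var}(k)\le p^2v/n^4$. By (6) and (7), $n\bar k\ge q-v/(n+q)$. In view of (7), the second inequality of (10) now follows from
$$\frac{w^*p^2(1+q/n)}{q-v/(n+q)}\le q^2-\frac{3p^2-7}5 .\tag{11}$$
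The left side decreases with $n$, and Table 2 verifies (11) at $n_0$.

Twelve pairs remain. For eleven of them, Table 3 gives a number $w\in[w_n,q]$ with $(q-w)^2>F_n+wH_n$. This implies (9), since $H_n\ge0$.

The last pair is $n=p=3$. Let $c=(\frac12,1,2)^t$. Since $\phi(y_i)\ge\log(1+c_i)-c_iy_i$ and $3g_3=\log\frac95$, the condition $\alpha_1\le0$ forces $c^ty\ge\log5>1.6$. On the other hand, with $G=I+K$ and $y_0=G^{-1}\mathbf 1$,
$$3\alpha_2=(y-y_0)^tG(y-y_0)-\frac{29}{658},\qquad G^{-1}=\frac1{376}\begin{pmatrix}275&-30&-15\\-30&234&-24\\-15&-24&129\end{pmatrix}.$$
So $\alpha_2\le0$ forces
$$c^ty\le\frac{475}{376}+\Big(\frac{29}{658}\cdot\frac{2651}{1504}\Big)^{1/2}<1.55 .$$
The two conditions are incompatible, and Lemma 2.6 completes the proof. □

**Proof of Theorem 2.2.** The estimator $\hat\Sigma_*$ is $\hat\Sigma_y$ with $y=y^{q/2}$, which was treated above. Each $O^t\hat\Sigma_*(OSO^t)O$ has the same two constant risks. As in Takemura [12], convexity shows that averaging over $O$ increases neither risk. □

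**Proof of Theorem 2.3.** The sets
$$\mathcal K=\{y:\alpha_1(y)\le0\},\qquad\mathcal E=\Big\{z:Q(z)-2\langle z\rangle+\frac n{n+q}\le0\Big\}$$
are compact and convex, omit the origin, and depend only on $(n,p)$. By (5) and Lemma 2.6, a simultaneous improvement exists if and only if $\kappa\mathcal K\cap\mathcal E\ne\emptyset$.

The positive numbers $\kappa$ with this property form a compact set. The set is an interval, because $\lambda\kappa_1\mathcal K+(1-\lambda)\kappa_2\mathcal K=\{\lambda\kappa_1+(1-\lambda)\kappa_2\}\mathcal K$. It contains $\kappa_0=n/(n+q)$, because the two best multiples in the normal model give $(n_i/n)_i\in\mathcal K$ and $(n_i/(n+q))_i\in\mathcal E$.

By Jensen's inequality, every ECD has $\kappa\ge Np/(Np+2)\ge\kappa_0$. Thus the right endpoint of the interval is the required $\kappa^*$.

(i) If $z\in\mathcal E$, then (4) gives $Q(z)\ge(2-\kappa_0)\langle z\rangle^2$. Hence
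$$(\langle z\rangle-1)\{(2-\kappa_0)\langle z\rangle-\kappa_0\}\le0,$$
and so $\langle z\rangle\le1$. If $y\in\mathcal K$, then $\phi(\langle y\rangle)\le g_n$, and so $\langle y\rangle\ge n/(n+w_n)$. Therefore
$$\kappa^*\le1+w_n/n\le1+w_p/n .$$
The numbers $s_i/p$ are the midpoints of $p$ equal subintervals of $[-1,1]$. By convexity,
$$g_p\le-\frac12\int_{-1}^1\log(1+z)\,dz=1-\log2<\phi(2/5).$$
Thus $w_p<3p/2$.

(ii) Here $\theta_p=2\sqrt v-q\ge0$. Let $\tau=q-\sqrt v$ and $\kappa=1+\theta_p/(n+2p)$. Lemma 2.7(ii) gives $y^\tau\in\mathcal E$. Since $n_i+\tau\le n+2p$, we have $\kappa(n_i+\tau)\le n_i+\sqrt v$. Consequently
$$y_i^{\sqrt v}\le y_i^\tau/\kappa\le1 .$$
As $\phi$ decreases on $(0,1]$, Lemma 2.7(i) gives $\alpha_1(y^\tau/\kappa)\le\alpha_1(y^{\sqrt v})<0$. This proves the lower bound.

For the expansion, the bounds already obtained suffice when $p/n$ is bounded away from zero. So let $p/n$ be small. From
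$$\frac{w_n^2}{2(n+w_n)^2}\le g_n\le\frac v{2(n^2-p^2)}$$
and $w_n<3p/2$, we get $w_n\le\sqrt v+O(p^2/n)$. By (6) and (4), $\operatorname{Var}(k)=O(p^4/n^4)$ and $\bar k\ge q/(n+q)$, so $H_n=O(p^3/n^2)$. Lemma 2.8 at $\kappa^*\ge1$, together with (7), gives
$$\kappa^*\le\frac{n+w_n}{n+q-\sqrt{v+w_nH_n}}\le1+\frac{\theta_p}n+O\Big(\frac{p^2}{n^2}\Big).$$
The lower bound has the same expansion. □

**Proof of Theorem 2.4.** By Theorem 2.1 we may assume $p\ge6$. Suppose that an estimator $\hat\Sigma$ of the form (1) satisfies (2).

Take $\Sigma=\Lambda^2$ with $\Lambda=\operatorname{diag}(h^2,\dots,h^2,h)$. Write $S=\Lambda T_0T_0^t\Lambda$, where $T_0$ is the Cholesky factor of a standard Wishart matrix. As $h\to\infty$, we have $u/h^2\to(T_0)_{pp}^2$, and so
$$\Lambda^{-1}\hat\Sigma\Lambda^{-1}\to T_0\operatorname{diag}(a,\dots,a,b)T_0^t,\qquad b=a\{1+C_{pp}t(\infty)\}.$$
By Fatou's lemma, $T\operatorname{diag}(a,\dots,a,b)T^t$ also satisfies (2).

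Put $j=p-1$ and $\ell=n-j$. For this estimator, (5) reads
$$p\alpha_1=j\phi((n+1)a)+\phi(\ell b)-j\phi(1+1/n)-\phi(\ell/n),$$
$$p\alpha_2=j(n+1)\{(n+q)a^2-2a\}+2j\ell ab+\ell(\ell+2)b^2-2\ell b+\frac{np}{n+q}.$$
Write $a=(1+\xi)/(n+q)$. Minimizing over $b$, we see that $\alpha_2\le0$ implies
$$(n+q)(n+1)\xi^2+2\ell\xi\le\frac{j\ell}{\ell+2}(1-\xi)^2 .$$
If $\xi>0$, this gives $(n+1)\xi\le\sqrt j\,|1-\xi|$, which forces $\xi<1$. So in all cases $(n+1)\xi\le\sqrt j$, that is,
$$1-(n+1)a\ge\frac{p-\sqrt j}{n+q}.$$

For $0\le x<1$ we have $\phi(1+x)\le x^2/2\le\phi(1-x)\le x^2/\{2(1-x)\}$. Therefore
$$\frac{2p\alpha_1}j\ge\frac{(p-\sqrt j)^2}{(n+q)^2}-\frac p{n\ell}.$$
For $p\ge6$ and $n\ge4p$,
$$\frac{(p-\sqrt j)^2}p>2.3>\frac43\Big(\frac{31}{24}\Big)^2\ge\frac{(n+q)^2}{n\ell}.$$
Thus $\alpha_1>0$, a contradiction. □

## Appendix

Throughout the Appendix, $\kappa=1$.

**Table 1.** Vectors giving strict simultaneous improvement. The coordinates of $y$ are exact. The last two columns are the values from (5), to two significant digits.

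| $p$ | $n$ | $y$ | $p\alpha_1$ | $p\alpha_2$ |
|---|---|---|---|---|
| 4 | 4 | .67, .60, .50, .31 | $-3.6\times10^{-2}$ | $-2.8\times10^{-2}$ |
| 4 | 5 | .72, .66, .58, .47 | $-1.3\times10^{-2}$ | $-9.7\times10^{-3}$ |
| 4 | 6 | .743, .696, .641, .572 | $-1.0\times10^{-3}$ | $-1.0\times10^{-3}$ |
| 5 | 13 | .83, .81, .80, .78, .76 | $-3.2\times10^{-4}$ | $-4.4\times10^{-3}$ |
| 5 | 14 | .840, .825, .810, .796, .783 | $-1.6\times10^{-3}$ | $-6.1\times10^{-4}$ |
| 5 | 15 | .848, .834, .821, .809, .797 | $-2.2\times10^{-4}$ | $-3.8\times10^{-4}$ |
| 6 | 43 | .928, .926, .923, .921, .920, .918 | $-6.8\times10^{-5}$ | $-8.5\times10^{-5}$ |
| 6 | 44 | .930, .927, .925, .923, .921, .920 | $-3.7\times10^{-5}$ | $-6.4\times10^{-5}$ |
| 6 | 45 | .9309, .9286, .9264, .9246, .9231, .9220 | $-1.9\times10^{-5}$ | $-2.9\times10^{-5}$ |
| 6 | 46 | .93228, .92999, .92796, .92618, .92474, .92368 | $-1.1\times10^{-6}$ | $-2.1\times10^{-6}$ |

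**Table 2.** Rounded values at $n=n_0$. The fourth column exceeds the third, which shows that $w_{n_0}<w^*$.

| $p$ | $n_0$ | $g_{n_0}$ | $\phi(n_0/(n_0+w^*))$ | left side of (11) | right side of (11) |
|---|---|---|---|---|---|
| 3 | 6 | .03926 | .04964 | 9.5 | 12 |
| 4 | 9 | .03255 | .03286 | 14.8 | 16.8 |
| 5 | 19 | .011295 | .011325 | 18.4 | 22.4 |
| 6 | 51 | .0022515 | .0022553 | 21.6 | 28.8 |

**Table 3.** The remaining cases of (9). Each $w$ is exact. The fourth and fifth columns, which are rounded, show that $w\ge w_n$. In rows marked with dashes, this follows from the preceding row because $w_n$ is nonincreasing.

| $p$ | $n$ | $w$ | $g_n$ | $\phi(n/(n+w))$ | $F_n\le$ | $H_n\le$ | $F_n+wH_n\le$ | $(q-w)^2\ge$ |
|---|---|---|---|---|---|---|---|---|
| 3 | 4 | 2.42 | .09589 | .09618 | 0 | .778 | 1.883 | 2.496 |
| 3 | 5 | 2.2 | .05812 | .05909 | 1.143 | .378 | 1.975 | 3.240 |
| 4 | 7 | 2.975 | .055890 | .055926 | 2.950 | .379 | 4.078 | 4.100 |
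| 4 | 8 | 2.85 | .04182 | .04205 | 3.501 | .259 | 4.240 | 4.622 |
| 5 | 16 | 3.247 | .016057 | .016065 | 7.264 | .089 | 7.553 | 7.579 |
| 5 | 17 | 3.22 | .014178 | .014211 | 7.352 | .077 | 7.600 | 7.728 |
| 5 | 18 | 3.22 | – | – | 7.425 | .068 | 7.644 | 7.728 |
| 6 | 47 | 3.597 | .0026529 | .0026535 | 11.514 | .014 | 11.565 | 11.580 |
| 6 | 48 | 3.593 | .0025430 | .0025438 | 11.520 | .014 | 11.571 | 11.607 |
| 6 | 49 | 3.593 | – | – | 11.526 | .013 | 11.573 | 11.607 |
| 6 | 50 | 3.593 | – | – | 11.532 | .013 | 11.579 | 11.607 |
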